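# When Is Probabilistic Sampling Lossless for Rumor Source Detection?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rumor spreads from an unknown node of an infinite network, with independent exponential delays on the edges. At a known time $t$, each infected node reports independently with a known probability $p(t)$. We call sampling *lossless* if the complete infected set can be simulated from the reports, with total variation error tending to zero for every fixed source as $t\to\infty$. In that case every estimator for the complete snapshot can be matched. We prove that sampling is lossless on every tree of bounded degree whenever $\liminf\sqrt t\,p(t)>0$, and that no other schedule is lossless on all such trees. Cycles change the answer. For every constant $p<1$ we construct a graph of bounded degree with two sources that the complete snapshot distinguishes with probability $0.99$ at all times, while the reports are asymptotically useless along a sequence of times tending to infinity.**

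## I. Introduction

A rumor starts at an unknown node of a network and spreads along its edges. Much later, some of the nodes that know the rumor come forward, and we try to locate the source from their reports. Karamchandani and Franceschetti [1] studied this problem when each infected node reports independently with probability $p$. They applied the rumor centrality estimator of Shah and Zaman [2], [3] to the subtree spanned by the reports. On regular trees, they came within $\epsilon$ of the detection probability for $p=1$ when $p$ exceeds a threshold. On geometric trees with the source at the root, they showed that any $p>0$ suffices. They asked for a better threshold and for converse results.

Those results concern one estimator on trees of special shape. The underlying question is whether sampling destroys any information about the source. On an irregular network the optimal performance is generally unknown even for $p=1$, so there is no formula to compare against. We therefore compare the two observations directly, in the sense of Le Cam [4]. We assume that the observer knows the graph, the time $t$ and the rate $p(t)$, and we let $t\to\infty$ with the source fixed. Our results are as follows.

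1. On every tree of bounded degree, sampling is lossless if $\liminf\sqrt t\,p(t)>0$ (Theorem III.1). In particular, no such tree has a positive threshold for constant $p$.
2. If $\liminf\sqrt t\,p(t)=0$, there is a tree of maximum degree three on which sampling is not lossless (Theorem IV.1).
3. For every $p<1$, there is a graph of bounded degree on which sampling at rate $p$ is not lossless (Theorem V.1).

In the last two results, the reports lose asymptotically all information about two given sources along a sequence of times. The first result rests on a description of everything that a tree remembers about the beginning of the rumor. We show that this memory consists of the averages of infection times along electric currents, and that each such average can be estimated by a weighted count of reports.

Later work on incomplete snapshots includes [5], [6], which derive the Jordan center from a most likely infection path in discrete-time models. The work [7] uses observers who record timing and direction, and [8] is a recent survey. These works do not establish an equivalence with complete observation. The closest results we know concern broadcasting on trees. Janson and Mossel [9] showed that noise at the leaves can destroy reconstruction for some channels. For the Ising channel on regular and Galton–Watson trees, such noise does not even affect the optimal accuracy. This was proved at high signal-to-noise ratio in [10] and in general by Yu and Polyanskiy [11]. Proposition III.2 is a statement of this kind for real-valued infection times on arbitrary trees of bounded degree, with a different proof. Estimators weighted by currents go back to [12], [13]. We also use the Brascamp–Lieb inequality [14], a variant of Stam's inequality [15], and a tightness argument of Dekking and Host [16].

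Section II gives the model. Sections III, IV and V prove the three results in order, and Section VI lists open questions.

## II. Problem setup and notation

The network $\mathcal G$ is a connected infinite simple graph whose degrees are at most some $\Delta<\infty$. We write $\mathrm{Poi}(\lambda)$ for a Poisson variable with mean $\lambda$, and $\Gamma_n$ for a sum of $n$ independent exponential variables with mean one.

### A. Rumor Spread Model

We use the Susceptible-Infected model. The edges carry independent exponential delays with mean one. The infection time $\tau_x$ of a node $x$ is the least total delay of a path from the source to $x$. The *complete snapshot* $A_t=\{x:\tau_x\le t\}$ is finite, and $(A_t)$ is a Markov chain whose transitions do not depend on the source.

The *sample* $S_t$ contains each node of $A_t$ independently with probability $p(t)\in(0,1]$. Uninfected nodes do not report. We write $\mathbb P_v$ for the law when the source is $v$.

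For two candidate sources $u,v$, let $d(X)$ be the total variation distance between the laws of $X$ under $\mathbb P_u$ and $\mathbb P_v$. The best test based on $X$ is correct with probability $(1+d(X))/2$ when the sources are equally likely. By the Markov property,
$$d(X)\le d(A_t)\quad\text{if $X$ is a function of $(A_s)_{s\ge t}$ and independent noise.}\tag{1}$$

### B. Lossless Sampling

**Definition II.1.** Sampling at rate $p(t)$ is *lossless* on $\mathcal G$ if there are Markov kernels $K_t$ such that, for every node $v$,
$$\sup_B\big|\mathbb E_vK_t(S_t,B)-\mathbb P_v(A_t\in B)\big|\to0\qquad(t\to\infty).$$

The kernel may depend on $\mathcal G$, $t$ and $p(t)$, but not on the source. Any estimator or confidence set can then be computed from the simulated snapshot, with the same asymptotic performance under every source. By dominated convergence, the optimal detection probabilities from $S_t$ and $A_t$ differ by $o(1)$ under every prior on the nodes. Also $d(A_t)-d(S_t)\to0$ for every pair of sources.

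### C. Currents on Trees

Let $\mathcal G$ be a tree, and fix a root $o$ as a point of reference. Let $|x|$ be the level of $x$, let $T_y$ be the subtree consisting of $y$ and its descendants, and let $w_x$ be the delay of the edge above $x$.

Give each edge unit resistance, and call $y$ *transient* if the effective resistance $R_y$ from $y$ to infinity in $T_y$ is finite. For such $y$ and $x\in T_y\setminus\{y\}$, let $\theta_y(x)\ge0$ be the unit current on the edge above $x$. Then $\sum_x\theta_y(x)^2=R_y$, and $\theta_y$ defines a probability measure on the rays from $y$; see [17].

Let $e_y(r)$ be the sum of $\theta_y(x)^2$ over the nodes $r$ levels below $y$. Splitting a current reduces the sum of squares, so $e_y$ is nonincreasing. It is also summable, and hence
$$r\,e_y(r)\to0.\tag{2}$$

Under $\mathbb P_o$, define
$$N_y=\sum_x\theta_y(x)(w_x-1),\qquad Y_y=\tau_y+N_y=\lim_{r\to\infty}\Big(\sum_{x\in T_y:\,|x|=|y|+r}\theta_y(x)\tau_x-r\Big).$$
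The series converges almost surely and in $L^2$, and $\operatorname{Var}N_y=R_y$. Let $Y^k$ be the vector of the $Y_y$ over the transient nodes at level $k$. Finally, put
$$\mathcal H_n=\sigma(\tau_x:|x|\ge n),\qquad\mathcal T=\bigcap_n\mathcal H_n.$$
Each $Y_y$ is measurable with respect to the tail $\sigma$-field $\mathcal T$.

## III. Bounded-degree trees

**Theorem III.1.** *Let $\mathcal G$ be an infinite tree of bounded degree. Sampling is lossless on $\mathcal G$ if $\liminf_{t\to\infty}\sqrt t\,p(t)>0$. More generally, it is lossless if, for some root and every transient node $y$,*
$$\sqrt t\;e_y(\lfloor t/2\rfloor)/p(t)\to0.\tag{3}$$

The regular and geometric trees of [1] have bounded degree. On both, rumor centrality applied to the simulated snapshot therefore attains its complete-information performance for every $p>0$. Unlike the estimator of [1], this procedure uses $t$ and $p$.

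*Proof.* By (2), the first condition implies (3). Let $K_t(S,\cdot)$ be the conditional law of $A_t$ given $S_t=S$ under $\mathbb P_o$. Thus we fill in the snapshot as though the root were the source.

Fix $v$, and let $n>|v|$. Under $\mathbb P_v$, the infection times at level $n$ have a density on the positive orthant. Under $\mathbb P_o$ they have a density that is positive on the whole orthant. Beyond level $n$ the rumor spreads in the same way under both laws. Hence $\mathbb P_v$ has a density $\Lambda_n$ with respect to $\mathbb P_o$ on $\mathcal H_n$. By the reverse martingale theorem, $\Lambda_n$ converges in $L^1(\mathbb P_o)$ to a $\mathcal T$-measurable limit.

Let $\epsilon>0$. Applying Proposition III.2 below to a truncation of this limit, we find $n>|v|$, a level $k$ and a bounded continuous function $\psi$ with
$$\mathbb E_o|\Lambda_n-\psi(Y^k)|\le\epsilon.$$
By Lemma III.5 below, each coordinate of $Y^k$ has a consistent estimator based on $S_t$. Substituting these into $\psi$ gives uniformly bounded functions $\psi_t$ of $S_t$ with $\mathbb E_o|\Lambda_n-\psi_t|\le\epsilon+o(1)$.

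Under both laws, all nodes up to level $n$ are infected by time $t$ with probability tending to one. On that event, $(A_t,S_t)$ is determined by $\mathcal H_n$ and the independent reporting decisions. So, uniformly over functions $0\le F\le1$,
$$\big|\mathbb E_vF(A_t,S_t)-\mathbb E_o[\psi_tF(A_t,S_t)]\big|\le\epsilon+o(1).$$
Take first $F=1\{A_t\in B\}$ and then $F=K_t(S_t,B)$. Since $\psi_t$ is a function of $S_t$, the second expectation is the same for both choices. The error in Definition II.1 is therefore at most $2\epsilon+o(1)$. ∎

In the rest of this section the source is $o$. A function is called *smooth* if it and all its derivatives exist and are bounded.

For a random vector $\zeta$, let $J(\zeta)$ be the least constant such that
$$(\mathbb E\,\partial\phi(\zeta))^2\le J(\zeta)\operatorname{Var}\phi(\zeta)$$
for all smooth $\phi$, where $\partial$ is the sum of the partial derivatives. This is the Fisher information for a common shift of the coordinates, and it is zero for the empty vector. We will apply it to
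$$\zeta_y^n=(\tau_x-\tau_y:x\in T_y,\ |x|=n).$$

**Proposition III.2.** *On a tree of bounded degree, every bounded $\mathcal T$-measurable $g$ satisfies $\mathbb E[g\mid Y^k]\to g$ in $L^2$ as $k\to\infty$.*

*Proof.* Let $\mathcal F_n=\sigma(\tau_x:|x|\le n)$ and $g_n=\mathbb E[g\mid\mathcal F_n]$. Then $g_n$ is a function of the infection times at level $n$, and $g_n\to g$ in $L^2$.

Fix $k\ge1$ and $\rho>0$. For $|y|=k$, put $\rho_y=R_y$ if $y$ is transient. Otherwise put $\rho_y=\rho$ and $N_y=0$. By Lemma III.3, for large $n$ we have $J(\zeta_y^n)\le2K/\rho_y$ for all these $y$, where $K=1+9\Delta^2$.

Let $\phi$ be a smooth function of the times at level $n$. Then $h=\mathbb E[\phi\mid\mathcal F_k]$ is a smooth function of the times at level $k$. Given $\mathcal F_k$, the vectors $\zeta_y^n$ are independent. The definition of $J$ therefore gives
$$\sum_{|y|=k}\rho_y(\partial_yh)^2\le2K\sum_{|y|=k}\operatorname{Var}\big(\mathbb E[\phi\mid\mathcal F_k,\zeta_y^n]\,\big|\,\mathcal F_k\big)\le2K\operatorname{Var}(\phi\mid\mathcal F_k).\tag{4}$$

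The times at level $k$ are the image of independent exponential variables under a surjective linear map. By Prékopa's theorem they have a log-concave density. The $N_y$ are independent of these times and of each other. Since $\log\mathbb Ee^{s(w_x-1)}\le s^2$ for $|s|\le1/2$, we have
$$\mathbb Ee^{|N_y|/(2\sqrt{\rho_y})}\le2e^{1/4}<3.$$
So Lemma III.4 applies to the observations $O_y=\tau_y+N_y+a\sqrt{\rho_y}\,\Xi_y$. Together with (4), it yields
$$\mathbb E\operatorname{Var}(h\mid O)\le2KC\,\mathbb E\operatorname{Var}(\phi\mid\mathcal F_k).$$
Letting $\phi\to g_n$ in $L^2$, we obtain
$$\mathbb E\operatorname{Var}(g_k\mid O)\le2KC\,\mathbb E(g_n-g_k)^2\le2KC\,\mathbb E(g-g_k)^2.$$

For transient $y$, the observation $O_y$ is $Y_y$ plus independent noise. For the other $y$ it is equivalent to $\Xi_y+\tau_y/(a\sqrt\rho)$. As $\rho\to\infty$, the joint law of the latter variables and the infection times converges in total variation to a law under which they are independent. Since $g_k$ is bounded, it follows that
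$$\mathbb E\operatorname{Var}(g_k\mid Y^k)\le2KC\,\mathbb E(g-g_k)^2.$$
Now let $k\to\infty$. ∎

**Lemma III.3.** *For every node $y$, $\limsup_nJ(\zeta_y^n)\le K/R_y$, where $K=1+9\Delta^2$ and $1/\infty=0$.*

*Proof.* Two rules follow from conditioning and the Cauchy–Schwarz inequality. Adding an independent vector does not increase $J$. For a concatenation of independent vectors, $J$ is at most the sum of their values.

We first show that $J(\zeta_y^n)\le9\Delta^2$ when $n\ge|y|+3$. We may assume that the vector is nonempty. Condition on the order in which the descendants of $y$ are infected. The first three waiting times are independent exponentials with rates at most $3\Delta$. Each is the sum of an exponential with rate $3\Delta$ and an independent variable. All three contribute to every coordinate of $\zeta_y^n$. Thus $\zeta_y^n$ is the sum of a common shift $\Gamma_3/(3\Delta)$ and an independent vector. Integration by parts gives $J(\Gamma_3)\le\mathbb E(1-2/\Gamma_3)^2=1$, which proves the bound.

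Next we add an edge. Suppose that $0<J=J(\zeta)<\infty$, and let $w$ be an independent exponential with mean one. For smooth $\phi$, put $f(s)=\mathbb E\phi(s+\zeta)$, where $s$ is added to every coordinate. Write $1=(1-e^{-Jw})+e^{-Jw}$ and integrate the first part by parts:
$$\mathbb Ef'(w)=\mathbb E\big[f(w)\big(1-(1+J)e^{-Jw}\big)\big]+\mathbb E\big[e^{-Jw}f'(w)\big].$$
The factor multiplying $f(w)$ has mean zero and variance $J^2/(1+2J)$. Moreover, $\mathbb Ee^{-2Jw}=1/(1+2J)$ and $f'(s)^2\le J\operatorname{Var}\phi(s+\zeta)$. By Cauchy–Schwarz and the law of total variance,
$$(\mathbb Ef'(w))^2\le\frac{J^2+J}{1+2J}\operatorname{Var}\phi(w+\zeta).$$
Equivalently,
$$\frac1{J(w+\zeta)}\ge\frac1J+\frac1{1+J}.\tag{5}$$

Let $C_y^n$ be the effective conductance in $T_y$ between $y$ and level $n-3$. We claim that $J(\zeta_y^n)\le KC_y^n$ for $|y|\le n-3$. At level $n-3$ the conductance is infinite. Suppose that the claim holds for a child $z$ of $y$. Since $1+J(\zeta_z^n)\le K$, inequality (5) gives
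$$J(w_z+\zeta_z^n)\le K(1+1/C_z^n)^{-1}.$$
If $J(\zeta_z^n)=0$, this holds by the first rule. Summing over the children and using the series and parallel laws proves the claim for $y$. Finally, $C_y^n\to1/R_y$. ∎

**Lemma III.4.** *There are absolute constants $a,C$ with the following property. Let the vector $X$ have a log-concave density. Let $N_i$ satisfy $\mathbb Ee^{|N_i|/(2\sqrt{\rho_i})}\le3$, and let $\Xi_i$ have density proportional to $e^{-\sqrt{1+x^2}}$. Suppose that $X$ and all the $N_i,\Xi_i$ are independent, and put $O_i=X_i+N_i+a\sqrt{\rho_i}\,\Xi_i$. Then, for smooth $h$,*
$$\mathbb E\operatorname{Var}(h(X)\mid O)\le C\sum_i\rho_i\,\mathbb E(\partial_ih(X))^2.$$

*Proof.* By rescaling, assume that every $\rho_i=1$. Put $U(x)=\sqrt{1+x^2}$, and let $e^{-V}$ be the density of $N+a\Xi$, where $N=N_i$. With $u=x/a$,
$$a^2V''(x)=\widetilde{\mathbb E}\,U''(u-N/a)-\widetilde{\operatorname{Var}}\,U'(u-N/a).$$
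Here the tilde denotes the law of $N$ reweighted in proportion to $e^{U(u)-U(u-N/a)}$. This weight lies between $e^{-|N|/a}$ and $e^{|N|/a}$. Since $|(\log U'')'|\le2$ and $U''\le1$, the right side is at least
$$U''(u)\left(\frac{\mathbb Ee^{-3|N|/a}}{\mathbb Ee^{|N|/a}}-\frac{\mathbb E[(N/a)^2e^{5|N|/a}]}{\mathbb Ee^{-|N|/a}}\right).$$
The bracket tends to one as $a\to\infty$, uniformly under the moment assumption. Fix $a$ so that it is at least $1/2$. Then $1/V''(x)\le2a^2(1+x^2/a^2)^{3/2}$, and hence $\mathbb E[1/V''(N+a\Xi)]\le C$.

The Brascamp–Lieb inequality [14, Theorem 4.1] states that, under a density $e^{-W}$ with positive definite Hessian $\nabla^2W$,
$$\operatorname{Var}h\le\mathbb E\langle(\nabla^2W)^{-1}\nabla h,\nabla h\rangle.$$
Given $O$, the density of $X$ is proportional to its log-concave prior density times $\prod_ie^{-V_i(O_i-x_i)}$. Therefore
$$\operatorname{Var}(h(X)\mid O)\le\sum_i\mathbb E\left[\frac{(\partial_ih(X))^2}{V_i''(O_i-X_i)}\,\middle|\,O\right].$$
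A nonsmooth prior is handled by convolving it with a narrow Gaussian and passing to the limit. This is legitimate because $e^{-V_i}$ and $e^{-V_i}/V_i''$ are bounded. Take expectations, and use that $O-X$ is independent of $X$. ∎

**Lemma III.5.** *If $y$ is transient and (3) holds, there are functions $\hat Y_y$ of $S_t$ that converge to $Y_y$ in probability.*

*Proof.* Write $\theta=\theta_y$ and $r(x)=|x|-|y|$. Choose $\omega(t)\to\infty$ so slowly that $\omega\le\sqrt t/3$ and $\omega\sqrt t\,e_y(\lfloor t/2\rfloor)/p(t)\to0$. Put
$$\ell=\lfloor t-\omega\sqrt t\rfloor,\qquad\Phi(s)=\mathbb E(\mathrm{Poi}(s)-\ell)_+,\qquad\hat Y_y=\Phi(t)-\frac1{p(t)}\sum_{x\in S_t\cap T_y:\ r(x)>\ell}\theta(x).$$

Let $Z$ be the sum of $\theta(x)$ over $x\in A_t\cap T_y$ with $r(x)>\ell$. For large $t$, the mean square difference between $Z$ and the normalized sum in $\hat Y_y$ is at most
$$\frac1{p(t)}\sum_{r>\ell}e_y(r)\,\mathbb P(\mathrm{Poi}(t)\ge r)\le\frac{e_y(\lfloor t/2\rfloor)}{p(t)}(\omega+2)\sqrt t\to0.$$
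It remains to show that $\Phi(t)-Z\to Y_y$.

Condition on $\tau_y$, put $s=t-\tau_y$, and measure time from the infection of $y$. Let $\sigma_x=\tau_x-\tau_y$. Let $M_x(u)$ be $1\{\sigma_x\le u\}$ minus the time up to $u$ during which the parent of $x$ is infected and $x$ is not. These are orthogonal martingales, and $M_x(\infty)=1-w_x$.

Along each ray, the number $D_u$ of infected nodes below $y$ is a Poisson process of rate one. Also $Z=\int(D_s-\ell)_+\,d\theta$. Apply the martingale representation for a function of a Poisson process on each ray, and integrate over the rays. This gives
$$Z-\Phi(s)=\sum_x\theta(x)\int_0^sq_x(u)\,dM_x(u),\qquad q_x(u)=\mathbb P\big(r(x)+\mathrm{Poi}(s-u)>\ell\big).$$
Since $N_y=-\sum_x\theta(x)M_x(\infty)$, the martingale isometry yields
$$\begin{aligned}\mathbb E(Z-\Phi(s)+N_y)^2&=\sum_x\theta(x)^2\,\mathbb E\big(1-q_x(\sigma_x)1\{\sigma_x\le s\}\big)^2\\&\le\sum_x\theta(x)^2\big[\mathbb P(\sigma_x>s)+\mathbb P(\mathrm{Poi}(s)\le\ell)\big].\end{aligned}$$
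This tends to zero by dominated convergence, because $\omega\to\infty$. Finally,
$$\Phi(t)-\Phi(s)=\int_s^t\mathbb P(\mathrm{Poi}(u)\ge\ell)\,du\to\tau_y.\qquad∎$$

## IV. Barely transient trees

We now show that the first condition in Theorem III.1 is necessary for a guarantee that covers all trees of bounded degree.

**Theorem IV.1.** *Suppose that $\liminf_{t\to\infty}\sqrt t\,p(t)=0$, and let $\epsilon>0$. There are a tree of maximum degree three and two sources $u,v$ such that $d(A_t)\ge1-\epsilon$ for all $t$, while $\liminf_{t\to\infty}d(S_t)=0$.*

*Proof.* Put $t_0=0$. Choose times $t_k\ge2^k$ with $t_{k-1}=o(t_k)$ and $\sqrt{t_k}\,p(t_k)\le4^{-k}$. Let $m_k$ be the power of two in $[2^kt_k,2^{k+1}t_k)$.

Build a tree below $v$ in stages. In stage $k$, starting from depth $\lceil2t_{k-1}\rceil$, give every node two children until a level has $m_k$ nodes. Call this depth $r_k$. Then give every node one child until depth $\lceil2t_k\rceil$. If the $t_k$ grow fast enough, this is well defined, and $r_k=o(t_k)$. The resistance is the sum of the reciprocals of the level sizes, so
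$$R_v\le1+\sum_k\lceil2t_k\rceil/m_k\le4.$$
Attach to $v$ a path of $\ell$ edges ending at $u$.

The variable $Y_v$ equals $N_v$ when the source is $v$, and $\Gamma_\ell+N_v$ when the source is $u$. Since $\operatorname{Var}N_v\le4$, we have $d(Y_v)\ge1-\epsilon$ for large $\ell$. For each $t$, all but finitely many infection times exceed $t$, so $Y_v$ is a function of $(A_s)_{s\ge t}$. By (1), $d(A_t)\ge1-\epsilon$.

Now let $t=t_k$. Let $s=\tau_v$, and let $\sigma_i$ be the passage times from $v$ to the $m_k$ nodes at depth $r_k$. We have $m_k\le2t^2$, and the relevant Poisson tails are exponentially small in $t$. So, with probability tending to one, $s$ and all the $\sigma_i$ are at most $t/4$, the attached path is infected, and no node beyond depth $2t$ is infected.

Up to an error $o(1)$, the sample therefore has two parts. One is a sample from a fixed finite set. The other, given $s$ and the $\sigma_i$, consists of independent samples from $m_k$ half-lines with $\mathrm{Poi}(t-\sigma_i-s)$ infected nodes. By Lemma IV.2, their total Fisher information about $s\in[0,t/4]$ is
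$$O(m_kp(t)/\sqrt t)=O(2^{-k}).$$
Total variation is at most the integral of the square root of the Fisher information. Hence the laws for $s$ and for $0$ are at distance $O(s2^{-k/2})$. Averaging over $s=\Gamma_\ell$ gives $d(S_{t_k})\to0$. ∎

**Lemma IV.2.** *Let $D\sim\mathrm{Poi}(\lambda)$ with $\lambda\ge1$. A sample of $\{1,\dots,D\}$ at rate $p$ has Fisher information $O(p/\sqrt\lambda)$ about $\lambda$.*

*Proof.* Poll each positive integer independently with probability $p$. Reveal the polled set and which of its elements are at most $D$. This can only increase the information.

Condition on the polled set, and let $Z$ be its distance from $\lambda$. The observation is constant off the event $B=\{|D-\lambda|\ge Z\}$. The score of $D$ is $\xi=(D-\lambda)/\lambda$, which has mean zero. So the information is at most
$$\mathbb E[\xi^21_B]+\frac{(\mathbb E[\xi1_B])^2}{\mathbb P(B^c)}\le\frac{\mathbb E[\xi^21_B]}{\mathbb P(B^c)}.$$
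If $Z>2\sqrt\lambda$, then $\mathbb P(B^c)\ge3/4$. Otherwise we use the bound $\mathbb E\xi^2=1/\lambda$. Since $\mathbb P(Z\le z)\le(2z+1)p$, the average information is at most
$$\frac{(4\sqrt\lambda+1)p}\lambda+\frac{4p}3\,\mathbb E\big[\xi^2(2|D-\lambda|+1)\big]=O(p/\sqrt\lambda).\qquad∎$$

## V. Graphs with cycles

On graphs with cycles, even a small constant fraction of missing reports can conceal the source.

**Theorem V.1.** *For every $p\in(0,1)$ and $\epsilon>0$, there are a connected infinite graph of bounded degree, two sources $u,v$, and times $t_j\to\infty$ such that*
$$d(A_t)\ge1-\epsilon\ \text{ for all }t,\qquad d(S_{t_j})\to0,$$
*where $S_t$ is the sample at constant rate $p$.*

The same graph works for all smaller rates, since they are obtained by further sampling.

The construction uses the following parts. A *link* of size $m$ is a complete graph on $m$ nodes, two of which are its terminals. Let $X$ be the passage time between the terminals, and let $\mu=\mathbb EX$. A *cable* of length $\ell$ is a chain of $\lceil\ell/\mu\rceil$ links. A *link tree* is a complete binary tree with each edge replaced by a link.

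In an infinite link tree, the average passage time to depth $n$, minus $n\mu$, converges in $L^2$ to a centered variable $N$. The *reading* at a node $b$ is $\tau_b+N_b$, where the $N_b$ are auxiliary independent copies of $N$.

Lemma V.2 below supplies a link size and finite graphs $H_L$, each with one input node and a set of output nodes. Such a graph hides the infection time of its input from the sample at time $L$, but passes that time on to its outputs.

*Proof of Theorem V.1.* Let $G_0$ be a path from $u$ to $v$, with $v$ as its only output. For each graph $G_j$ constructed below, let $D_j$ be the distance $d$ of the vector of readings at its outputs. If the path is long enough, $D_0\ge1-\epsilon/2$.

To form $G_{j+1}$, attach a link tree of depth $n$ at each output $b$ of $G_j$. At each leaf, attach a copy of $H_L$ by its input. The outputs of these copies are the outputs of $G_{j+1}$. All attachments are at cut nodes, so they do not change any earlier infection time.

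For each $b$, average the $2^n$ estimates given by Lemma V.2(b), and subtract $n\mu$. Let first $L\to\infty$ and then $n\to\infty$. By the law of large numbers for $W$ and the definition of $N$, these averages converge jointly in distribution to $(\tau_b+N_b)_b$, under either source. Total variation is lower semicontinuous under weak convergence. So for a suitable $n$ and all large $L$,
$$D_{j+1}\ge D_j-\epsilon2^{-j-2}.$$

Keep this $n$, and let $L\to\infty$. With probability tending to one, $G_j$ and the new link trees are completely infected by time $L$. By Lemma V.2(a) and dominated convergence, we can choose $L=t_{j+1}>j$ so that the following two statements also hold. The samples in $G_{j+1}$ under the two sources are within $2^{-j}$ in total variation. Under either source, the probability that an output of $G_{j+1}$ is infected by time $L$ is at most $2^{-j}$.

The graph $\mathcal G=\bigcup_jG_j$ has bounded degree, and on it $d(S_{t_{j+1}})\le3\cdot2^{-j}$. For fixed $t$, the outputs of $G_j$ are all uninfected at time $t$ with probability tending to one as $j\to\infty$. On that event their readings are functions of $(A_s)_{s\ge t}$ and independent noise. By (1), $d(A_t)\ge\limsup_jD_j\ge1-\epsilon$. ∎

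**Lemma V.2.** *Given $p\in(0,1)$, there are a link size $m$, a centered integrable variable $W$, and finite connected graphs $H_L$ of uniformly bounded degree, indexed by an unbounded set of integers $L$, with the following properties. Suppose that the input is infected at a fixed time $\alpha\ge0$, and let $L\to\infty$.*

*(a) With probability tending to one, no output is infected by time $L$. The law of the sample at time $L$ is within $o(1)$ in total variation of a law that does not depend on $\alpha$.*

*(b) A function of the output readings, chosen independently of $\alpha$, converges in distribution to $\alpha+W$.*

*Proof.* The graph has many parallel cells. Most are driven by a clock that has forgotten $\alpha$. In a few, a signal carrying $\alpha$ outruns the clock. The sample confuses these with far more numerous cells in which the rumor has rushed along a decoy path. The outputs can later discard those cells, because the decoy leaves traces at witness nodes.

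*Constants.* Fix an integer $k>C_0+40\log(1/\min(p,1-p))$, where $C_0$ is an absolute constant specified below.

Apply Lemma V.3 with $\Lambda=12k$ and tolerance $1/16$ to obtain a link size. A cable of length $L/2$ made of these links is a *signal cable*. Denote its passage time by $\sigma$. By Cramér's theorem [18], for $0<x\le1/2$,
$$\mathbb P(\sigma\le xL)=e^{-(I(x)+o(1))L},$$
where $I$ is finite and continuous, $I(1/2)=0$, and $I(7/16)\ge12k$. Choose $\beta$ and $\delta>0$ such that
$$[\beta-7\delta,\beta+7\delta]\subset(7/16,1/2),\qquad8k<I<10k\ \text{ on this interval}.$$
Apply Lemma V.3 again, with $\Lambda=12k$ and tolerance $\delta$, to obtain $m$. All other links, including those defining $N$, have size $m$.

*The graph.* Let $M=2^h$, with
$$e^{10kL}\le M\le e^{11kL}.\tag{6}$$
The exact value of $h$ is chosen at the end. Attach two structures to the input:

- a link tree of depth $h$, with leaves $a_1,\dots,a_M$;
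- a *clock path* of $\lceil\sqrt L\rceil$ edges ending at a node $c$, followed by a link tree of depth $h$, with leaves $c_1,\dots,c_M$.

Cell $i$ has a junction node $j_i$ and contains:

- a signal cable from $a_i$ to $j_i$, with passage time $\sigma_i$;
- a *mask cable* of length $\beta L$ from $c_i$ to $j_i$, with passage time $\kappa_i$;
- a *decoy path* of $40L$ edges from $c_i$ to $j_i$, with midpoint $z_i$, whose first and second halves have passage times $F_i$ and $F_i'$;
- a cable of length $2L$ from $j_i$ to the *main output*;
- $k$ *witness edges* leaving $z_i$, each followed by a cable of length $2L$ ending at a *witness output*.

The degrees are bounded independently of $L$. By Lemma V.3 and a union bound over $O(ML)$ objects, the following event $\mathcal E$ has probability tending to one.

- The passage times from the input to every $a_i$ and $c_i$, along the two structures, are at most $\delta L$.
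- Every signal cable has passage time within $L/16$ of its length, and every other cable is within $\delta L$.
- Every link is completely infected within time $L/16$ of the infection of either terminal.
- Every output $b$ has $|N_b|\le\delta L$.

Take $L$ so large that $\alpha\le\delta L$. Any other route to $a_i$ or $c_i$ crosses a whole signal cable. So on $\mathcal E$ these nodes are infected along the two structures, and
$$\tau_{j_i}=\min\{\tau_{a_i}+\sigma_i,\ \tau_{c_i}+\kappa_i,\ \tau_{c_i}+F_i+F_i'\},\qquad\tau_{z_i}=\min\{\tau_{c_i}+F_i,\ \tau_{j_i}+F_i'\}.\tag{7}$$

*Proof of (a).* On $\mathcal E$, no output is infected by time $L$. The trees, the clock path, and the signal and mask cables are completely infected by then. At a cost of $o(1)$ in total variation, we may declare all those nodes infected and use (7). We may also condition each $\sigma_i$ to lie within $L/16$ of $L/2$.

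Fix values of all $\tau_{a_i},\tau_{c_i},\kappa_i$ that obey the bounds in $\mathcal E$. The samples from the remaining nodes are then independent across cells. Consider one cell and drop its index. Let $P$ be the law of its sample, and let $Q$ be the law when the signal term is deleted from (7).

The signal can arrive before the mask only on the event $B=\{\sigma\le(\beta+2\delta)L\}$. Thus
$$P=(1-\eta)Q+\eta R,\qquad\eta=\mathbb P(B)\le e^{-8kL},$$
where $R$ is the law of the sample given $B$. We claim that, for large $L$,
$$R\le e^{2kL}Q.\tag{8}$$

Fix a value of $\sigma$ in $B$, and measure time from $\tau_c$, the infection time of the cell's clock leaf. The signal arrives at a time $s\in[L/4,L/2]$, which precedes the snapshot. Outcomes in which it is not strictly first at the junction contribute at most $Q$. It remains to bound the outcomes in which it is first. For these, $s<\kappa$, the junction is infected at time $s$, and $z$ is infected no earlier than $\min(F,L/8)$.

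Let $\nu(s,r)$ be the law of the sample on the output cables when the junction is infected at time $s$ and $z$ at time $r$. Suppose that $s'\in[s-1,s]$ and $0\le r'\le\min(r,L/8)$. Then
$$\nu(s,r)\le e^{m+kL}\,\nu(s',r').\tag{9}$$
To see this, start from the earlier times. Require the $m-1$ edges from the junction into its output cable to stay silent until time $s$. Require the $k$ witness edges to stay silent until time $r$ or the snapshot, whichever is first. This has probability at least $e^{-m-kL}$. By memorylessness, the conditional law is $\nu(s,r)$.

Let $F^*$ have the law of $F$ conditioned on $F<L/8$. We can couple it so that $F^*\le\min(F,L/8)$: keep $F$ if $F<L/8$, and otherwise draw a fresh value.

In the cell without the signal, consider the event
$$F<L/8,\qquad F+F'\in[s-1,s].$$
On it, $z$ is infected at time $F$ and the junction at time $F+F'$. The whole decoy path is infected before the snapshot, so each pattern of reports on it has probability at least $\min(p,1-p)^{40L}$.

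Both $F$ and $F'$ have the law of $\Gamma_{20L}$. By Stirling's formula there is an absolute constant $C_0$ such that, for large $L$,
$$\mathbb P(F<L/8)\cdot\inf_{0\le r\le L/8}\mathbb P(r+F'\in[s-1,s])\ge e^{-C_0L}.$$
Apply (9) with $r'=F^*$, and average. The outcomes in which the signal is first contribute at most
$$e^{m+kL+C_0L}\min(p,1-p)^{-40L}\,Q.$$
By the choice of $k$, this proves (8).

It follows that $\chi^2(P\|Q)=\eta^2\chi^2(R\|Q)\le e^{-14kL}$. The quantity $1+\chi^2$ is multiplicative over independent cells, and $Me^{-14kL}\to0$. Hence deleting the signal terms in all cells changes the law of the sample by $o(1)$.

After this deletion, the law depends on $\alpha$ only through the time $\alpha+\Gamma_{\lceil\sqrt L\rceil}$ at which the clock path is crossed. This time is within $o(1)$ in total variation of $\Gamma_{\lceil\sqrt L\rceil}$. This proves (a).

*Proof of (b).* Call a cell *quiet* if all its witness readings are at least $18L$. Let $Z$ be the smallest main reading among the quiet cells, with an arbitrary value if there are none.

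For each cell, add the tree passage time from the input to $a_i$, the time $\sigma_i$, the passage time of the main output cable, and the noise in the main reading. Let $W_h$ be the minimum of these sums. We show that $Z=\alpha+W_h$ with probability tending to one.

On $\mathcal E$, a cell with $\tau_{z_i}\le L$ is quiet only if all its witness edges have delays at least $14L$. The probability that any cell has such delays is at most $Me^{-14kL}\to0$. So we may assume that, in every quiet cell, the junction is first reached by the signal or the mask.

The cell attaining $W_h$ is independent of the decoy paths. With probability tending to one it has $F_i,F_i'\ge19L$, and then it is quiet.

By (6) and the bound $I(\beta-7\delta)<10k$, with probability tending to one some cell has $\sigma_i\le(\beta-7\delta)L$. On $\mathcal E$ this gives $W_h\le(\beta+2-4\delta)L$. A main reading reached through a mask cable is at least $\alpha+(\beta+2-3\delta)L$. Hence $Z=\alpha+W_h$, as claimed.

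It remains to choose $h$, which we do by the argument of [16]. For fixed $L$, the variable $W_{h+1}$ has the law of $\min(X_1+W',X_2+W'')$. Here $W',W''$ are copies of $W_h$, the variables $X_1,X_2$ are link times, and all four are independent. Using $\min(x,y)=(x+y-|x-y|)/2$ and Jensen's inequality,
$$\mathbb EW_{h+1}\le\mu+\mathbb EW_h-\tfrac12\mathbb E|W_h-\mathbb EW_h|.$$
For $h=O(L)$ we have $|\mathbb EW_h|=O(L)$. The upper bound follows by considering one cell. The lower bound follows from the exponential moments of $N$.

Sum the last inequality over the range (6), which contains at least $kL$ values of $h$ for large $L$. For some $h$ in this range, $\mathbb E|W_h-\mathbb EW_h|=O(1)$. Choose this $h$. Along a subsequence of $L$, the variables $W_h-\mathbb EW_h$ converge in distribution, and the limit is integrable by Fatou's lemma. Subtracting $\mathbb EW_h$ and the mean of this limit from $Z$ proves (b). ∎

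**Lemma V.3.** *Fix $\Lambda,\delta>0$. For every sufficiently large link size $m$, each of the following events has probability $1-O(e^{-\Lambda L})$ as $L\to\infty$:*

- *a given cable of length at most $2L$ has passage time within $\delta L$ of its length;*
- *a given chain of at most $2\Lambda L$ links has passage time at most $\delta L/2$;*
- *a given link is completely infected within time $\delta L$ from either terminal;*
- *$|N|\le\delta L$.*

*Moreover, $\mathbb Ee^{|N|}<\infty$.*

*Proof.* The time $\bar X\ge X$ needed to infect a whole link is a sum of independent exponentials with rates $j(m-j)$, for $1\le j<m$. Also $\mu\ge1/m$. Fix $\lambda\ge1$ with $\lambda\delta/2\ge\Lambda+3$. As $m\to\infty$,
$$\mathbb Ee^{2\lambda\bar X}\to1,\qquad(\mathbb E\bar X^4)^{1/4}=O(\log m/m).$$
By Taylor's formula and Cauchy–Schwarz, for large $m$,
$$\log\mathbb Ee^{s(X-\mu)}\le\mu s^2/\lambda^2\qquad(|s|\le\lambda).$$
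The variable $N$ is the sum of $2^{-j}(X-\mu)$ over the $2^j$ links at each depth $j\ge1$. Hence $\log\mathbb Ee^{\pm\lambda N}\le\mu$. Take $m$ so large that also $2\Lambda(\lambda+1)\mu\le1$. All four statements now follow from Chernoff's bound with parameter $\pm\lambda$. ∎

## VI. Conclusions and future work

For an observer who knows $t$ and $p(t)$, sampling is lossless on all trees of bounded degree exactly when $\liminf\sqrt t\,p(t)>0$. No constant rate below one is lossless on all graphs of bounded degree.

Several questions remain. Our counterexample with cycles has a degree bound that grows as $p\to1$, conceals the source only along a sequence of times, and uses the silence of uninfected nodes. We do not know whether a constant rate close to one, depending only on the maximum degree, is always lossless when uninfected nodes also report. We also do not know whether constant-rate sampling is lossless on lattices. On trees, it would be useful to allow unbounded degrees or an unknown observation time.
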